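# The optimal experimentation period for guarded optimality against stationary opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded optimality, a criterion due to Powers, Shoham and Vu, asks the players who run a learning algorithm to reach a Pareto-efficient enforceable outcome when some opponents are stationary, the rest collude, and nobody is told who is who. For games with $n$ players and $M$ actions each, they give an experimentation period polynomial in $n$, $M$, $1/\epsilon$ and $1/\delta$. We show that the optimal period is
$$\Theta\big(n\log(nM/\delta)/\epsilon^2\big),$$
with an algorithm and a lower bound that agree up to an absolute constant. Like the original analysis, this result counts an opponent as a teammate while it passes for one. We prove that without this convention no algorithm meets the criterion, already with three players. If the learners share a secret of logarithmic length, our algorithm meets it without the convention, in the same period. A second algorithm also protects each learner's security value given the stationary opponents.

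## 1 Introduction

An agent that learns in a multi-agent system seldom faces opponents of just one kind. Some may run its own algorithm, some may be simple enough to exploit, and some may work together against it. Powers, Shoham and Vu [17] proposed *guarded optimality* as a standard for such mixed populations in known, fully observable repeated games. Their main theorem states that an algorithm called PCM(S) meets this standard, for the target class of stationary opponents, after polynomially many rounds. We ask how many rounds are really needed.

The question requires some care, because an opponent can imitate the learners. Consider the three-player game of Figure 1. Any two players can share the prize between them. When all three run the same algorithm, some pair receives at most two thirds of it. That pair cannot tell whether the third player is a fellow learner or an impostor who ought to be excluded.

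| | Keep | Waste |
|---|---|---|
| Named by at least two players | $1$ | $1/2$ |
| Otherwise | $1/2$ | $0$ |

*Figure 1: The majority game. Each player names one of the three to receive a prize of $1/2$, and keeps or wastes its own endowment of $1/2$. The table gives one player's payoff.*

We fix the model in Section 2 and review earlier work in Section 3. In Section 4 we use this example to show that the criterion cannot be met literally, and we formalize the convention under which it is analyzed in [17].

We then turn to algorithms. Section 5 introduces the building blocks. Section 6 assembles them into an algorithm with period $O(n\log(nM/\delta)/\epsilon^2)$ and shows that no algorithm does better. Section 7 changes one block to obtain a stronger security guarantee. We close in Section 8 with the questions that remain.

## 2 The environment

We use the model of [17]. The stage game has players $N=\{1,\dots,n\}$ with $n\ge2$, action sets with $2\le|A_i|\le M$, and payoffs $u_i:A_N\to[0,1]$, where $A_B=\prod_{j\in B}A_j$. Functions of actions extend to mixed actions by expectation. The game is known, with its players and actions numbered, so copies of one algorithm can break ties alike.

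Everyone observes the profile $a^t$ played in round $t$. For an interval $I$ of rounds, $V(I)$ is the vector of average realized payoffs. The *long-run payoffs* are the lower limits of the $V_i([1,T])$.

**Definition 1.** *An* environment *consists of a partition $(X,Y,Z)$ of $N$ with $X\ne\emptyset$, mixed actions $y=(y_j)_{j\in Y}$, and a joint strategy for $Z$.*

- *The* designed *players $X$ run the algorithm.*
- *Each* stationary *player $j\in Y$ plays $y_j$ in every round.*
- *The* unconstrained *players $Z$ may correlate their actions and use the whole history.*

*Given the history, the actions of the members of $X\cup Y$ are independent of each other and of the joint action of $Z$.*

Let $K\neq\emptyset$ and $B$ be disjoint sets of players, and let $q=(q_j)_{j\in B}$ be mixed actions. For weights $\lambda\in\Delta(K)$, put
$$v_{K,q}(\lambda)=\max_{x\in\prod_{i\in K}\Delta(A_i)}\ \min_{z\in A_{N\setminus(K\cup B)}}\ \sum_{i\in K}\lambda_iu_i(x,q,z).\tag{1}$$
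For $K=\{i\}$ this is $SV_i(q)$, the security value of $i$ given $q$. The ordinary security value $SV_i$ is the case $B=\emptyset$, and $SV_i\le SV_i(q)$. Vectors are restricted to $K$ where the context requires it.

**Definition 2.** *For nonempty $K\subseteq N\setminus Y$, the set $\mathrm{ENF}(K)$ consists of the vectors $p\in\mathbb R^K$ with $p\ge SV(y)$ that $K$ can enforce. That is, its members have independent strategies giving $\liminf_T\mathbb E\,V_i([1,T])\ge p_i$ for all $i\in K$ whenever $Y$ plays $y$. A vector $V$ is* $\epsilon$-Pareto-efficient enforceable *for $K$, or briefly* $\epsilon$-efficient, *if there is no $p\in\mathrm{ENF}(K)$ such that $p-\epsilon\mathbf 1$ dominates $V$.*

We measure inefficiency by
$$\mathrm{gap}_K(V)=\sup_{p\in \mathrm{ENF}(K)}\ \min_{i\in K}\,(p_i-V_i).$$
A gap below $\epsilon$ implies $\epsilon$-efficiency, and a gap above $\epsilon$ rules it out.

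Two standard facts are used repeatedly. *Ville's inequality* says that a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$. *Hoeffding's lemma* says that $\mathbb Ee^{\theta\xi}\le e^{\theta^2/8}$ if $\xi$ has mean zero and lies in an interval of length one.

## 3 Previous guarantees for multi-agent learning

Most guarantees treat one kind of opponent at a time. AWESOME [8] converges to equilibrium in self-play and learns a best response when all opponents are stationary. Powers and Shoham [16] combine targeted optimality, good self-play and safety. Chakraborty and Stone [7] obtain convergence, safety and optimality against memory-bounded opponents. DiGiovanni and Tewari [9] give regret bounds against several classes of opponents in two-player games. None of these asks a group of learners to be jointly efficient within a mixed population.

That requirement comes from [19] and [17], and Theorem 1 of [17] is the best bound for it that we know. Following the parameter choices in its proof gives a period of order $n^8M^2\epsilon^{-4}\delta^{-1}$, up to logarithms. Part of this is spent negotiating a common plan, which we replace by common tie-breaking. Absorbing the losses from that period takes a further factor $1/\epsilon$. No lower bound is given.

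Our methods draw on two other lines of work. Alon et al. [1] identify a single deviator from known strategies by comparing likelihood ratios, one for each player. Gauthier, Bach and Jordan [10] and Capitaine et al. [6] monitor repeated play with test supermartingales. We also keep such a score for each player, but ours must remain valid for a player whose strategy is unknown.

Second, defensive forecasting [18] chooses predictions against which bettors cannot get rich. Appel and Kosoy [2] use a market with one bettor for each partial hypothesis and another that bets against the predicted reward. Our auditors follow that design. Their results concern one decision maker with a scalar reward, and depend on the logarithm of a covering number, which for stationary opponents grows linearly in $M$. To obtain $\log M$ we correct a model by multiplicative weights on violated tests, as Hardt and Rothblum [11] do in private data analysis.

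## 4 The Criterion

Definition 4 of [17] requires the following for stationary targets. As in the proof given there, we take probabilities over the whole play.

**Definition 3.** *An algorithm is* literally $(\epsilon,\delta)$-guardedly optimal *if in every environment, with probability at least $1-\delta$, the long-run payoffs are $\epsilon$-efficient for $X$.*

We will sometimes let the designed players share a random *key* of $k$ bits that is hidden from $Z$. The model of [17] has $k=0$, and this is our default.

**Theorem 1.** *In the majority game:*

*(a) No algorithm with a key of $k\ge0$ bits is literally $(\epsilon,\delta)$-guardedly optimal if $\epsilon<1/12$ and $\delta<2^{-k}/3$.*

*(b) For every algorithm without a key and every $T$ divisible by $10$, there is an environment in which, with probability at least $1/3$, we have $\mathrm{gap}_K(V([1,T]))\ge1/60$ for all $K\supseteq X$.*

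*Proof.* Take $Y=\emptyset$. All security values are $1/2$. By voting in unison, any $K$ with at least two members can enforce $((1+\pi_i)/2)_{i\in K}$ for any $\pi\in\Delta(K)$.

(a) Fix a key of probability at least $2^{-k}$ and let all three players run the algorithm with it. Let $w_i$ be the lower limit of the frequency with which $i$ wins the prize. Since $w_1+w_2+w_3\le1$, some fixed pair $\{i,j\}$ has $w_i+w_j\le2/3$ with probability at least $1/3$. Its gap is then at least $(1-w_i-w_j)/4\ge1/12$. Let $X$ be this pair, and let the third player be unconstrained and run the algorithm with the fixed key.

(b) Choose $X=\{i,j\}$ in the same way, using the first $0.9T$ rounds. The third player $l$ imitates during those rounds and wastes afterwards. With probability at least $1/3$, the frequencies over $[1,T]$ satisfy $w_i+w_j\le0.7$, so the gap for $X$ is at least $0.3/4$. For $K=N$ take $\pi_i=w_i+1/30$ and $\pi_j=w_j+1/30$, and give the rest to $l$. Players $i$ and $j$ gain at least $1/60$, and $l$ gains at least $1/20-1/30=1/60$. □

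Thus Theorem 1 of [17] cannot hold under a literal reading of its definition. The analysis there does not use that reading: it counts every player who conforms to the protocol as cooperating, and restarts when one is exposed (see its Section 6 and the proof of its Lemma 2). Part (b) shows that a finite-time guarantee must also allow for late exposure. The next definition makes these two allowances.

Given a decreasing sequence of sets $K_t$, call a maximal subinterval $I$ of $[1,T]$ on which it is constant a *phase*, and write $K_I$ for its value there.

**Definition 4.** *An algorithm is* $(\epsilon,\delta)$-guardedly optimal up to imitation, with period $\tau$, *if in every environment, with probability at least $1-\delta$, there are sets $X\cup Z\supseteq K_1\supseteq K_2\supseteq\dots\supseteq X$ such that*
$$\sum_{\text{phases }I\text{ of }[1,T]}|I|\,\mathrm{gap}_{K_I}(V(I))<\epsilon T\qquad\text{for every }T\ge\tau.\tag{2}$$

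**Remark 1.** If the sets do not change, (2) makes the average payoff $\epsilon$-efficient at every time $T\ge\tau$, with the losses from experimentation included. In our algorithms $K_t$ is an explicit roster, which never contains a player who missed the opening signal. Our lower bound holds however the sets are chosen.

## 5 Algorithmic Framework

The designed players maintain a common partition of $N$ into a *roster* $K$, a set $S$ of players presumed stationary, and a set $R$ of rejected players. They also maintain a *model* $q=(q_j)_{j\in S}$. There are five blocks, the first of which is adapted from [17].

- **Signal:** Play a sequence that a stationary player is unlikely to produce.
- **Target:** Select payoffs that the roster could enforce if the model were right.
- **Audit:** Let fictitious bettors wager that the target will be missed or that the model is wrong.
- **Coordinate:** Play so that the bettors cannot expect to profit under the model.
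- **Monitor:** Attribute their profit to individual players, and reject anyone who accumulates too much of it.

Following Blackwell [5], we describe enforceability by half-spaces. The *margin* of $p\in\mathbb R^K$ is
$$\mu_{K,q}(p)=\min_{\lambda\in\Delta(K)}\big(v_{K,q}(\lambda)-\lambda\cdot p\big).$$
For a set $B$ of players, let $\mathcal F_B$ consist of the functions $u_i(\cdot,b)$ on $A_B$, for $i\in N$ and $b\in A_{N\setminus B}$. When $Y\subseteq S$, the *error* of the model is
$$e=\max_{h\in\mathcal F_Y}\big(h(y)-h(q_Y)\big),$$
which is zero if $Y=\emptyset$. Margins have four properties.

**(M1)** *The margin is nonincreasing in $p$, and $\mu(p+c\mathbf 1)=\mu(p)-c$. Hence $\mu(p)\le\mu(p')+\max_i(p'_i-p_i)$. Also $\mu(p)\le1-\max_ip_i$.* These follow from the definition.

**(M2)** *$\mu_{K,q}(SV)\ge\mu_{K,q}(SV(q))\ge0$.* In (1), let each member of $K$ use its own security strategy given $q$.

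**(M3)** *$\mathrm{gap}_K(V)\le\mu_{K,y}(V)$.* For any $\lambda$, the players outside $K\cup Y$ can compute the current mixed actions of $K$ and play the minimizer in (1) in every round. So every $p\in\mathrm{ENF}(K)$ has $\mu_{K,y}(p)\ge0$, and (M1) gives $\mu_{K,y}(V)\ge\min_i(p_i-V_i)$.

**(M4)** *If $Y\subseteq S$, then $\mu_{K,q}\ge\mu_{K,y}-e$ and $SV_i(q)\ge SV_i(y)-e$ for $i\in K$.* Take $x$ attaining $v_{K,y}(\lambda)$. Fixing the play of $S\setminus Y$ cannot lower its guarantee, and replacing $y$ by $q_Y$ lowers it by at most $e$. The same argument applies to $\{i\}$.

## 6 First Instantiation: The Optimal Period

We call the algorithm SAM(S), for Signal, Audit and Monitor. Given $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac\epsilon{13},\qquad\Lambda=\frac{4nM}\delta,\qquad s=\lceil\log_2\Lambda\rceil,\qquad D=n\ln\Lambda,\qquad\tau=\frac{50D}{\eta^2}.$$

### 6.1 Algorithm Description

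Label two actions of each player $0$ and $1$. In the first $2s$ rounds each designed player plays $\kappa_1,1-\kappa_1,\dots,\kappa_s,1-\kappa_s$. Here $\kappa$ is the zero string, or a uniformly random key if one is available. The players who produce this sequence form $K$, and the others form $S$.

Each model $q_j$ starts uniform, and each player has a *score* $W_j=1$. There is a *payoff auditor* for every $i\in K$ and a *model auditor* for every nonempty $B\subseteq S$, each with capital $1$. Every later round $t$ has five steps.

**Step 1.** Choose the egalitarian target [13]
$$P=SV+\mu_{K,q}(SV)\mathbf 1.$$
By (M1) and (M2), $P\in[0,1]^K$ and $\mu_{K,q}(P)=0$.

**Step 2.** Every payoff auditor $i\in K$ is *active*, with bet $f_i(a)=P_i-u_i(a)$. A model auditor $B$ that is still contained in $S$ finds the $h\in\mathcal F_B$ maximizing $\hat h-h(q_B)$, where $\hat h$ is the average of $h(a_B)$ over all earlier rounds. If this maximum exceeds $6\eta$, it is active with bet $f_B(a)=h(a_B)-h(q_B)$. All other auditors are inactive.

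**Step 3.** Let $\lambda$ be proportional to the capitals of the payoff auditors, and let $x$ attain $v_{K,q}(\lambda)$. Each designed player $i\in K$ plays $x_i$.

**Step 4.** Multiply the capital of each active auditor by $1+\eta(f(a^t)-2\eta)$, where $f$ is its bet. Let $g(a)$ be the factor by which the total capital would have changed had the profile been $a$.

**Step 5.** List $K\cup S$ as $j_1<\dots<j_m$. Put $p_j=x_j$ on $K$ and $p_j=q_j$ on $S$. Define
$$g_0=g,\qquad g_k(a)=\Big(\sum_bp_{j_k}(b)\,g_{k-1}(b,a_{-j_k})^3\Big)^{1/3},\qquad r_{j_k}(b)=\frac{g_{k-1}(b,a^t_{-j_k})}{g_k(a^t)}.$$
Then update as follows.

- For $j\in K\cup S$, multiply $W_j$ by $r_j(a_j^t)$.
- For $j\in S$, multiply each $q_j(b)$ by $\exp(r_j(b)-1)$ and normalize.
- Move every $j$ with $W_j\ge\Lambda$ to $R$, permanently.
- If $K$ has shrunk, pool the capital of the payoff auditors and divide it equally among those of the remaining members. This is a form of weight sharing [12].

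A designed player off the roster plays arbitrarily, and the procedure stops if $K$ is empty. A subscript $t$ denotes the value used in round $t$. For $t\le2s$, $K_t$ means the first roster.

The cubic mean in Step 5 lets one function $r_j$ serve both as evidence against $j$ and as a learning step for $q_j$. Ignorance of $y_j$ then costs only a factor $M$ in the score of a stationary player, even if $q_j$ never comes close to $y_j$.

### 6.2 Formal Properties

**Theorem 2.** *SAM(S) is $(\epsilon,\delta)$-guardedly optimal up to imitation, with its rosters as the sets $K_t$ and with period*
$$\tau=\frac{8450\,n\ln(4nM/\delta)}{\epsilon^2}.$$
*On the same event of probability at least $1-\delta$, the long-run payoffs are $\epsilon$-efficient for the final roster, and $V_i([1,T])>SV_i-\epsilon$ for all $i\in X$ and $T\ge\tau$.*

*With a key of $s$ bits, all of this holds with $K_t=X$ for every $t$. The algorithm is then literally $(\epsilon,\delta)$-guardedly optimal.*

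*Proof.* We use three lemmas, proved in Appendix A. They hold for any rule in Step 1 that chooses, as a function of the history, a target $P\in[0,1]^K$ with $\mu_{K,q}(P)\ge0$.

**Lemma 1.** *With probability at least $1-\delta/2$, we have $X\subseteq K_t$ and $Y\subseteq S_t$ for all $t>2s$, and also $K_t=X$ if a key is used.*

**Lemma 2.** *Consider any play in which the roster stays nonempty, and any $T$. If $i_t\in K_t$ is constant on each phase, then*
$$\sum_{2s<t\le T}\big(P_{t,i_t}-u_{i_t}(a^t)-4\eta\big)\le 2D/\eta.$$
*The same bound holds for the sum of $f_{B,t}(a^t)-4\eta$ over the active rounds $t\le T$ of any model auditor $B$.*

**Lemma 3.** *Outside an event of probability at most $\delta/2$, the conclusion of Lemma 1 implies*
$$\sum_{t>2s}(e_t-7\eta)_+\le7D/\eta.$$

With probability at least $1-\delta$ all three conclusions hold. Put
$$\phi(K)=SV+\mu_{K,y}(SV)\mathbf 1.$$
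Then $SV\le\phi(K)\le\mathbf 1$ and $\mu_{K,y}(\phi(K))=0$. By (M4), $P_t\ge\phi(K_t)-e_t\mathbf 1$. The signal lasts $2s\le4\ln\Lambda\le D/\eta$ rounds. Lemmas 2 and 3 therefore give, for all $T$ and all $i_t$ as in Lemma 2,
$$\sum_{t\le T}\big(\phi_{i_t}(K_t)-u_{i_t}(a^t)\big)\le11\eta T+10D/\eta.\tag{3}$$
For $T\ge\tau$ the right side is less than $\epsilon T$.

By (M3) and (M1), every phase satisfies
$$\mathrm{gap}_{K_I}(V(I))\le\max_{i\in K_I}\big(\phi_i(K_I)-V_i(I)\big).$$
Using the maximizing player of each phase in (3) proves (2). Using a fixed $i\in X$ proves the security bound. Using a fixed member $i$ of the final roster $K$ shows that its long-run payoff is at least $\phi_i(K)-11\eta$. The long-run gap is therefore at most $11\eta<\epsilon$. □

### 6.3 A Matching Lower Bound and Discussion

The period cannot be improved even when all players have the same payoff. In such a game the value (1) does not depend on $\lambda$, and we write $v^*=v_{X,y}$. Any $K$ between $X$ and $X\cup Z$ has $v_{K,y}\ge v^*$ and $v_{K,y}\mathbf 1\in\mathrm{ENF}(K)$. Hence (2) implies $V([1,T])>v^*-\epsilon$, whatever the sets $K_t$ are.

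**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n,M\ge2$, $0<\epsilon\le1/512$ and $0<\delta\le10^{-5}$, there are a common-payoff game with $n$ players and at most $M$ actions each, a set $X$, and a horizon*
$$T\ge c\,n\ln(nM/\delta)/\epsilon^2$$
*such that, for every algorithm without a key and every interval $I\subseteq[1,T]$ with $|I|\ge T/2$, some environment with designed set $X$ has*
$$\Pr\big(V(I)<v^*-\epsilon\big)>\delta.$$

The proof is in Appendix B. Taking $I=[1,T]$, Theorems 2 and 3 show that the optimal worst-case period in Definition 4 is $\Theta(n\log(nM/\delta)/\epsilon^2)$.

The lower bound does not depend on our conventions. Since $X$ is fixed, it holds when the designed players know one another. Since $I$ may be the second half of the play, it also holds when the losses from experimentation are forgiven.

## 7 Second Instantiation: Stronger Security

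SAM(S) protects the ordinary security value. The target of PCM(S) is also meant to give each learner the possibly larger value $SV_i(y)$, although Definition 2 does not require this of the outcome. Simply using $SV(q)$ in Step 1 would let the target drift with the model, and an average of efficient vectors need not be efficient.

We instead tie the target to an aspiration level formed by averaging, a device familiar from [14]. Let $L=7D/\eta^2$. If $P^1,\dots,P^\ell$ are the targets used so far in the current phase, put
$$\alpha=\frac{2L\mathbf 1+P^1+\dots+P^\ell}{L+\ell}.$$
The algorithm SAM⁺(S) replaces Step 1 by the following rule.

- If $\mu_{K,q}(\alpha)\ge0$, *raise*: take $P=\alpha+\mu_{K,q}(\alpha)\mathbf 1$.
- Otherwise, *lower*: take the first point of margin zero on the segment from $\alpha$ to the coordinatewise minimum of $\alpha$ and $SV(q)$.

Such a point exists by (M1) and (M2). In both cases $P\ge0$ and $\mu_{K,q}(P)=0$, so $P\in[0,1]^K$.

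**Theorem 4.** *Under SAM⁺(S), with probability at least $1-\delta$, the rosters lie between $X$ and $X\cup Z$ and the following holds for every $T$. If $[1,T]$ has $k$ phases, then*
$$\sum_I|I|\,\mathrm{gap}_{K_I}(V(I))<\epsilon T+k\tau,\qquad V_i([1,T])>SV_i(y)-\epsilon-\tau/T\quad(i\in K_T).$$

The proof is in Appendix C. This is the accounting used in [17], in which each attempt at coordination may lose a bounded number of rounds. The time needed to absorb those losses is $O(k\tau/\epsilon)$, and we do not claim that it is optimal.

## 8 Conclusions and Future Work

Guarded optimality against stationary opponents takes $\Theta(n\log(nM/\delta)/\epsilon^2)$ rounds when successful imitators count as teammates. Without that convention it is impossible in general, and a short shared secret restores it.

Our bounds concern rounds of play. Like PCM(S), our algorithms solve team maxmin problems, and we make no claim of computational efficiency or empirical performance. It remains open whether the stronger security of Section 7 can be combined with the optimal period. It would also be useful to find the optimal period for opponents with bounded memory, where the learners must explore in order to see the histories that matter.

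## A Supporting Proofs for SAM(S)

All bets lie in $[-1,1]$ and $\eta<0.1$. So every $g_k$ lies in $[0.88,1.1]$ and every $r_j$ lies in $[0.8,1.25]$. Step 5 gives
$$\sum_bp_j(b)r_j(b)^3=1,\qquad g(a^t)=g_m(a^t)\prod_{j\in K\cup S}r_j(a^t_j).\tag{4}$$
Since $g_k$ does not depend on coordinate $j_k$, the function $r_j(\cdot)$ is determined by the past and by $a^t_{-j}$.

*Proof of Lemma 1.* A stationary player produces the signal with probability at most $4^{-s}$. With a key, an unconstrained player must guess each $\kappa_k$ before seeing it, and succeeds with probability at most $2^{-s}$. These failures have total probability at most $n/\Lambda\le\delta/8$.

Let $j\in X$ be on the roster. Given the past and $a^t_{-j}$, its action has law $x_j$. By (4) and Jensen's inequality, $r_j(x_j)\le1$. So $W_j$ is a supermartingale, and $j$ is rejected with probability at most $1/\Lambda$.

Now let $j\in Y$ start in $S$. On $[0.8,1.25]$ we have
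$$\exp(r-1)\le(r^3+2)/3.$$
Indeed, the two sides agree to first order at $r=1$, and $2r>\exp(r-1)$ on this interval. By (4), the normalizing sum in each update of $q_j$ is therefore at most $1$. After any number of updates, every action $b$ satisfies
$$1\ge q_j(b)\ge\frac1M\exp\sum_t\big(r_{j,t}(b)-1\big).$$
Taking logarithms and averaging over $b\sim y_j$ gives $\sum_t(r_{j,t}(y_j)-1)\le\ln M$. Hence $\prod_tr_{j,t}(y_j)\le M$ on every play.

Given the past and $a^t_{-j}$, the action of $j$ has law $y_j$. So $W_j/\prod_tr_{j,t}(y_j)$ is a nonnegative martingale starting at $1$. It must reach $\Lambda/M$ for $j$ to be rejected, which has probability at most $M/\Lambda$. The probability of any wrongful rejection is thus at most $nM/\Lambda=\delta/4$. □

*Proof of Lemma 2.* Fix a round. Let $\mathbb E'$ denote expectation when the players in $K\cup S$ draw independently from the $p_j$ and those in $R$ play $a_R^t$.

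Every model auditor's bet has $\mathbb E'$-mean zero. For the payoff auditors,
$$\mathbb E'\sum_i\lambda_if_i\le\lambda\cdot P-v_{K,q}(\lambda)\le0.$$
Let $\pi$ be the fraction of the capital held by active auditors, and put $z=g-1$. Then $\mathbb E'z\le-2\eta^2\pi$, $|z|\le1.2\eta\pi$ and $z\le0.1$. Consequently
$$g_m(a^t)^3=\mathbb E'\big[1+3z+z^2(3+z)\big]\le1-6\eta^2\pi+4.5\eta^2\pi\le1.$$

By (4), the total capital is at most its initial value times $\prod_jW_j$. The initial value is $|K|+2^{|S|}-1\le2^n$. No score exceeds $1.25\Lambda$, because scores are frozen on rejection. So the total capital never exceeds $(2.5\Lambda)^n$.

At a pooling, each remaining payoff auditor receives at least $1/n$ of the capital of any previous one. There are fewer than $n$ poolings. Thus the product of the factors in Step 4 along the sequence $i_t$ is at most
$$(2.5n\Lambda)^n\le\Lambda^{2n}=\exp(2D).$$
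The same bound holds for a model auditor. Finally, $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, so
$$\ln\big(1+\eta(f-2\eta)\big)\ge\eta(f-4\eta).$$
Taking logarithms of the products proves both claims. □

*Proof of Lemma 3.* We may assume $Y\ne\emptyset$. Then $3|\mathcal F_Y|\le3nM^{n-1}\le\exp(D)/\Lambda$. Put
$$\Sigma_t(h)=\sum_{t'\le t}\big(h(a_Y^{t'})-h(y)\big),\qquad\beta_t=\max_{h\in\mathcal F_Y}\frac{|\Sigma_t(h)|}t,\qquad t_0=\lfloor D/\eta^2\rfloor.$$

We first bound these sampling errors. The processes $\exp(\pm4\eta\Sigma_t(h)-2\eta^2t)$ are supermartingales by Hoeffding's lemma. If $\beta_t>\eta$ for some $t>t_0$, one of them exceeds $\exp(2D)$. By Ville's inequality and a union bound, this has probability at most $1/\Lambda$.

For $t\le t_0$, Hoeffding's inequality $\Pr(\Sigma_t(h)^2/t>x)\le2\exp(-2x)$ gives $\mathbb E\exp(t\beta_t^2)\le3|\mathcal F_Y|$. Let $\Omega=\sum_{t\le t_0}t^{-1/2}\le2\sqrt{t_0}$. Jensen's inequality with weights $t^{-1/2}/\Omega$ yields
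$$\mathbb E\exp\Big[\Big(\Omega^{-1}\sum_{t\le t_0}\beta_t\Big)^2\Big]\le3|\mathcal F_Y|.$$
By Markov's inequality, $\sum_{t\le t_0}\beta_t\le\Omega\sqrt D\le2D/\eta$ except with probability $1/\Lambda$. Outside these two events,
$$\sum_{t\ge1}(\beta_t-\eta)_+\le2D/\eta.\tag{5}$$

Next consider the auditor $B=Y$. Let $\sum'$ range over its active rounds up to a given time. The conditional mean of its bet $f_t(a^t)$ is $f_t(y)$, and the bet ranges over an interval of length one. So
$$\exp\Big(8\eta\sum{}'\big(f_t(y)-f_t(a^t)-\eta\big)\Big)$$
is a supermartingale. Except with probability $1/\Lambda$, the inner sum is always at most $\ln\Lambda/(8\eta)\le D/\eta$. Adding Lemma 2 gives
$$\sum{}'\big(f_t(y)-5\eta\big)\le3D/\eta.$$

Let $\hat e_t$ be the maximum that this auditor finds in Step 2. It is active exactly when $\hat e_t>6\eta$, and then $f_t(y)\ge\hat e_t-\beta_{t-1}$. With (5) we obtain
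$$\sum_{t>2s}(\hat e_t-6\eta)_+\le5D/\eta.$$
Since $e_t\le\hat e_t+\beta_{t-1}$, a second use of (5) gives the stated bound. The three exceptional events have total probability at most $3/\Lambda<\delta/2$. □

## B Proof of the Lower Bound

We use two constructions. In each, the environment is drawn at random, and averaging then supplies a fixed environment. Unused players are stationary and do not affect the payoff.

### B.1 The term $n\log M$

We apply Assouad's method [3]. Let $X$ and a set of stationary players each have $\lfloor n/2\rfloor$ members, whose actions are strings of $\lfloor\log_2M\rfloor$ signs. Their joint actions are vectors $a,w\in\{\pm1\}^d$, where $d=\lfloor n/2\rfloor\lfloor\log_2M\rfloor$. Set
$$\psi=d^{-1/2},\qquad u(a,w)=\tfrac12+\tfrac12\sin(\psi\,a\cdot w),\qquad\rho=64\epsilon\psi\le\tfrac18,\qquad T=\Big\lfloor\frac1{16\rho^2}\Big\rfloor.$$
Then $T\ge1/(32\rho^2)=\Omega(n\log M/\epsilon^2)$. Draw $\theta\in\{\pm1\}^d$ uniformly, and let the signs $w_k$ be independent with means $\rho\theta_k$.

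Write $\cos\psi+\mathrm i\rho\sin\psi=r\exp(\mathrm i\chi)$. Multiplying characteristic functions shows that the expected payoff of $a$ is
$$\tfrac12+\tfrac12r^d\sin(\chi\,a\cdot\theta).$$
Here $1\ge r^d\ge(1-\frac1{2d})^d\ge\frac12$. Also $\chi=\arctan(\rho\tan\psi)\in[\rho\psi/2,2\rho\psi]$. So $\omega=d\chi$ satisfies $32\epsilon\le\omega\le128\epsilon\le1/4$, and $v^*=\frac12+\frac12r^d\sin\omega$.

Flipping one $\theta_k$ changes the law of the first $T$ rounds by relative entropy
$$T\rho\ln\frac{1+\rho}{1-\rho}\le3T\rho^2\le\frac3{16}.$$
By Pinsker's inequality the total variation distance is at most $\sqrt{3/32}<1/3$. Hence $\mathbb E[a^t_k\theta_k]\le1/3$ for all $k$ and all $t\le T$. Using $|\sin x-x|\le|x|^3/6$, the shortfall $\Gamma=v^*-V(I)$ satisfies
$$\mathbb E\Gamma\ge\tfrac14\big(\omega-\omega/3-\omega^3/3\big)\ge\omega/8.$$

Condition each payoff on $\theta$, the past and $a^t$. This writes $\Gamma$ as a term in $[0,\omega]$ plus an average of martingale differences. The second moment of that average is at most $1/(4|I|)\le16\rho^2\le64\omega^2$. So $(\mathbb E\Gamma^2)^{1/2}\le9\omega$. By Cauchy–Schwarz,
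$$\omega/8\le\omega/16+9\omega\sqrt{\Pr(\Gamma>\omega/16)}.$$
Therefore $\Pr(\Gamma>2\epsilon)\ge144^{-2}>\delta$.

### B.2 The term $n\log(n/\delta)$

We hide an unlucky stationary player among impostors. The argument is related to lower bounds for finding a good bandit arm [15], but here all actions are observed. Put
$$m=\max(1,\lfloor n/8\rfloor),\qquad b=\lfloor(64\epsilon)^{-2}\rfloor,\qquad G=\Big\lfloor\log_8\frac m{8\delta}\Big\rfloor,\qquad\ell=Gb,\qquad H=9\sqrt b.$$
Assume for now that $G\ge10240$. Note that $b\ge64$ and $1/128\le\epsilon\sqrt b\le1/64$, so $H+2\le1280\epsilon b$.

**Poor strings.** The *excess* of a bit string is its number of ones minus half its length. Call a string *poor* if each contiguous substring, of length $k$ say, has excess at most $H-8\epsilon k$. Taking a prefix or appending zeros preserves this property.

A uniform block of $b$ bits has excess at most $-8\epsilon b$ with probability at least $\frac12-(8\epsilon b+1)/\sqrt b\ge\frac14$, since each binomial probability is at most $1/\sqrt b$. It has a substring of excess above $4\sqrt b$ only if some prefix has absolute excess above $2\sqrt b$. By Kolmogorov's inequality this has probability at most $1/16$.

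So with probability at least $1/8$, a block has excess at most $-8\epsilon b$ and no substring of excess above $4\sqrt b$. A concatenation of such blocks is poor, because any substring consists of whole blocks and at most two partial ones. Thus a uniform string of length $\ell$ is poor with probability at least $8^{-G}\ge8\delta/m$.

If $n<8$, let the payoff be the bit of one stationary player who tosses a fair coin, and let $T=\ell$. With probability at least $8\delta$ the payoff sequence is poor. Then $V(I)\le\frac12-8\epsilon+H/|I|<v^*-\epsilon$. From here on let $n\ge8$.

**The game.** There are four groups of $2m$ players, all with actions $\{0,1\}$. The first group are *candidates*. The next two are *committees*, which together form $X$. The joint action of a committee names a subset of the candidates. The last group belongs to $Z$, and its joint action puts one candidate *on duty*, through a fixed surjection.

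The payoff is $0$ unless both committees name the same $m$-element set $\sigma$. If they do, and $j$ is on duty, it is $(1+a_j)/2$ for $j\in\sigma$ and $1$ for $j\notin\sigma$. Let $T=\lfloor m\ell/4\rfloor$.

**The environment.** A uniformly random set $Y_0$ of $m$ candidates is stationary and tosses fair coins. The other candidates belong to $Z$. Naming $Y_0$ shows that $v^*\ge3/4$.

Each candidate plays the next bit of its own tape when on duty, and a fresh fair bit otherwise. The tapes are independent. Those of $Y_0$ are uniform. Every other tape is a uniformly random poor string of length $\ell$ followed by zeros. A candidate's *record* is the part of its tape used so far.

Given the history, let $\pi$ and $\pi'$ be the laws of the sets named by the two committees. Let $\sigma^*$ maximize $\pi(\sigma)\pi'(\sigma)$ over $m$-element sets. The last group puts on duty the first member of $\sigma^*$ with a poor record, or its first member if there is none.

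**Randomizing does not help the committees.** Let $\xi_t$ be the bit played on duty. Let $\zeta_t=-1$ if the committees disagree, $\zeta_t=1$ if they agree on an $m$-element set other than $\sigma^*$, and $\zeta_t=0$ otherwise. In every case
$$u(a^t)\le(1+\xi_t+\zeta_t)/2.\tag{6}$$
For an $m$-element set $\sigma\ne\sigma^*$, the inequality of arithmetic and geometric means gives
$$\pi(\sigma)\pi'(\sigma^*)+\pi(\sigma^*)\pi'(\sigma)\ge2\pi(\sigma)\pi'(\sigma).$$
So $\zeta_t=-1$ is at least twice as likely as $\zeta_t=1$. The products of the $2^{\zeta_t}$ therefore form a supermartingale, even given $Y_0$ and the tapes. With conditional probability at least $3/4$, we have $\sum_{t\in I}\zeta_t\le1$.

**An unlucky candidate stays hidden.** Let $\mathcal E$ be the event that some member of $Y_0$ has a tape whose first $\ell$ bits are poor. Then $\Pr(\mathcal E)\ge1-\exp(-8\delta)\ge4\delta$. On $\mathcal E$, choose such a member $J$ uniformly. Let $Q$ consist of $J$ and the $m$ candidates outside $Y_0$.

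Condition on $\mathcal E$, on $Q$, on the first $\ell$ bits of the tapes in $Q$, and on the tapes outside $Q$. Then $J$ is uniform on $Q$. Indeed, each possible $J$ corresponds to one set $Y_0$, and assigns the same likelihood to the $m+1$ poor prefixes. The number of members of $Y_0$ from which it was chosen depends only on the tapes outside $Q$.

Consider a reference play in which all tapes in $Q$ continue with zeros after $\ell$ bits, and all other randomness is unchanged. Under our conditioning it is independent of $J$. In its first $T$ rounds, at most $T/\ell\le m/4$ candidates are on duty more than $\ell$ times. With probability at least $3/4$, $J$ is not among them. The actual and reference plays then agree through round $T$.

In that case all $m+1$ members of $Q$ keep poor records, and every $m$-element set of candidates meets $Q$. So the candidate on duty always has a poor record before playing. Summing over the $2m$ candidates, and allowing for the last bit of each,
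$$\sum_{t\in I}\xi_t\le(\tfrac12-8\epsilon)|I|+2m(H+1).$$

This bound and $\sum_{t\in I}\zeta_t\le1$ hold together with probability at least $\Pr(\mathcal E)/2\ge2\delta$. Since $|I|\ge m\ell/16$, (6) then gives
$$V(I)\le\tfrac34-4\epsilon+\frac{m(H+2)}{|I|}\le\tfrac34-4\epsilon+\frac{20480\,\epsilon}G\le v^*-2\epsilon.$$

*Proof of Theorem 3.* Let $C$ be a sufficiently large absolute constant. If $\ln(n/\delta)\le C\ln M$, use B.1. Otherwise $G\ge10240$ and $G=\Omega(\log(n/\delta))$, so B.2 applies with $T=\Omega(n\log(n/\delta)/\epsilon^2)$. In both cases $T=\Omega(n\log(nM/\delta)/\epsilon^2)$. □

## C Proof for SAM⁺(S)

Work on the event where the conclusions of Lemmas 1–3 hold. Call a round $t>2s$ *accurate* if $e_t\le8\eta$, and *inaccurate* otherwise. By Lemma 3, at most $L$ rounds are inaccurate. Note that $\alpha\in[0,2]^K$ always.

**Security.** Fix a phase and a player $i\in K$, and let $c_i=SV_i(y)-8\eta\le1$. We show by induction that $P_i\ge c_i$ in every accurate round. If this has held so far, then
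$$(L+\ell)(\alpha_i-c_i)=L(2-c_i)+\sum_{l\le\ell}(P_i^l-c_i)\ge L-L=0.$$
Both branches of the rule give $P_i\ge\min(\alpha_i,SV_i(q))$. In an accurate round this is at least $c_i$ by (M4), which completes the induction. For $i\in K_T$, Lemma 2 now gives
$$T\big(SV_i(y)-V_i([1,T])\big)\le12\eta T+L+2s+2D/\eta<\epsilon T+\tau.$$

**Efficiency.** Within a phase, write $\mu=\mu_{K,y}$ and
$$\Psi=(L+\ell)\big(\mu(\alpha)-8\eta\big).$$
Initially $\Psi<0$, by (M1). A round replaces $\alpha$ by $\alpha'=\alpha+(P-\alpha)/(L+\ell+1)$. By (M1) and (M4) there are three cases.

- In an accurate raising round, $\Psi$ changes by $\mu(\alpha)-8\eta-\mu_{K,q}(\alpha)\le0$.
- In an accurate lowering round, $\alpha'\ge P$, so $\mu(\alpha')\le\mu(P)\le8\eta$. The new $\Psi$ is at most $0$.
- In an inaccurate round, $P-\alpha\ge-2\cdot\mathbf 1$ and $\mu(\alpha)\le1$, so $\Psi$ grows by at most $3$.

Hence $\Psi\le3L$ throughout the phase.

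For a phase $I$, let $d_I$ be the maximum over $i\in K_I$ of $\sum_{t\in I,\,t>2s}(P_{t,i}-u_i(a^t))$. Take $\alpha$ and $\ell$ at the end of $I$. Since $|I|\le\ell+2s\le\ell+L$,
$$|I|V(I)\ge(L+\ell)\alpha-(2L+d_I)\mathbf 1\ge|I|\alpha-(2L+d_I)\mathbf 1.$$
By (M1), (M3) and $\Psi\le3L$,
$$|I|\,\mathrm{gap}_{K_I}(V(I))\le8\eta|I|+5L+d_I.$$
Lemma 2 gives $\sum_Id_I\le4\eta T+2D/\eta$. The sum over $k$ phases is therefore at most $12\eta T+5kL+2D/\eta<\epsilon T+k\tau$. This proves Theorem 4. □

## References

[1] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan. Identifying the deviator. arXiv:2203.03744, 2022.

[2] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[3] P. Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences*, 296, 1983.

[4] R. Aumann. The core of a cooperative game without side payments. *Transactions of the American Mathematical Society*, 98, 1961. The obstruction in Theorem 1(a) is the classical emptiness of the core of a majority game, in the sense of this paper's α-core.

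[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[6] A. Capitaine, A. Scheid, E. Boursier, A. Durmus, and M. I. Jordan. Test-then-punish: A statistical approach to repeated games. arXiv:2603.05619, 2026.

[7] D. Chakraborty and P. Stone. Convergence, targeted optimality, and safety in multiagent learning. In *International Conference on Machine Learning*, 2010.

[8] V. Conitzer and T. Sandholm. AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. In *International Conference on Machine Learning*, 2003.

[9] A. DiGiovanni and A. Tewari. Balancing adaptability and non-exploitability in repeated games. In *Uncertainty in Artificial Intelligence*, 2022.

[10] E. Gauthier, F. Bach, and M. I. Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.

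[11] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Foundations of Computer Science*, 2010.

[12] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[13] E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 45, 1977.

[14] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80, 1998.

[15] S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

[16] R. Powers and Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. In *Advances in Neural Information Processing Systems 17*, 2005.

[17] R. Powers, Y. Shoham, and T. Vu. A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning*, 67, 2007. Numbering refers to the manuscript of May 2, 2006.

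[18] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Artificial Intelligence and Statistics*, 2005.

[19] T. Vu, R. Powers, and Y. Shoham. Learning against multiple opponents. In *Autonomous Agents and Multiagent Systems*, 2006.
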